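# QUASICONVEX DUALITY AND CARATHÉODORY'S THEOREM ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

On a Hadamard manifold of dimension at least three, the Rubinov–Şimşek conjugacy has an exact analogue with a finite-dimensional dual space if and only if the curvature is constant. Exactness means that biconjugation gives the closed quasiconvex hull, and dimension is measured by packing numbers. Constant curvature is also equivalent to finiteness of the Carathéodory number. Related obstructions to Fenchel duality and to convex interpolation hold on every Hadamard manifold that is not flat.

**1.** Let $M$ be a Hadamard manifold, that is, a smooth, complete, simply connected Riemannian manifold of nonpositive sectional curvature. Let $n\ge2$ be its dimension and fix $o\in M$. Convexity is always geodesic convexity, and convex functions are real-valued, hence continuous. Denote by $Q(M)$ the set of functions $q:M\to[0,+\infty]$ such that $q(o)=0$ and all the sets $\{q\le c\}$ are closed and convex.

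For a locally convex space, Rubinov and Şimşek [13] built a conjugacy on this class, close to that of Thach [15], and obtained from it a dual problem for quasiconvex maximisation. Their dual variables are the half-spaces $\{\ell\le1\}$. These are convex, and their intersections give all closed convex sets containing the origin. In $\mathbb R^n$ they depend on $n$ parameters, so the dual problem has as many variables as the primal one.

We determine the Hadamard manifolds on which some finite-dimensional family of sets, in the sense of Definition 2.3, can play this role. Such a family exists if $n=2$ or the curvature is constant. In every other case, for example on the positive definite matrices of order at least two with the affine-invariant metric, we prove that:

- the packing numbers of every family that can play this role grow at least like a stretched exponential (Theorem 4.1);
- Carathéodory's theorem fails with any finite number in place of $n+1$ (Theorem 5.2).

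For convex functions the obstructions appear as soon as $M$ is not flat. No locally Lipschitz finite-parameter family of convex functions can replace the linear functions in the subgradient inequality (Theorem 4.2). Nor can convex interpolation be tested on subsets of bounded size (Theorem 5.3).

Several particular conjugacies on manifolds have been studied. They use cotangent vectors [2, 14] or Busemann functions [8]. Cartan's axiom of planes [4] and the results of Kristály, Li, López-Acedo and Nicolae [9] rule out the obvious analogues of half-spaces and linear functions. Lytchak and Petrunin [10] showed that, for a generic metric in dimension at least three, convex hulls of finite sets are quite unlike polytopes. Our results require neither a particular choice of dual variables nor a generic metric.

We use three standard facts (see [3]). If $x$ lies outside a nonempty closed convex set $H$, then the distance to $H$ increases at unit speed along the geodesic leaving $x$ away from its nearest point in $H$. Squared distance functions have positive definite Hessians. Convex functions that are uniformly bounded on a ball are uniformly Lipschitz on each smaller concentric ball.

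**2.** Consider a family $\mathcal H=(H_y)_{y\in Y}$ of subsets of $M$. We put $1/0=+\infty$, $1/\infty=0$ and $\sup\emptyset=0$.

DEFINITION 2.1: The conjugates of $q:M\to[0,+\infty]$ and $p:Y\to[0,+\infty]$ are
$$q^*(y)=\sup\{1/q(x):x\notin H_y\},\qquad p^*(x)=\sup\{1/p(y):x\notin H_y\}.$$
The family is **exact** if $Q(M)=\{q:q^{**}=q\}$. An element $y$ is a **subgradient** of $q$ at $x$ if $x\in\partial H_y$ and $q^*(y)q(x)=1$.

With $H_\ell=\{\ell\le1\}$ these are the conjugate and the subgradient of [13]. Polarities defined by arbitrary relations are classical; see [1]. For $0<c<\infty$,
$$q^*(y)\le 1/c\iff\{q<c\}\subset H_y,\qquad \{p^*\le c\}=\bigcap_{p(y)<1/c}H_y.\tag{1}$$
Hence, if $f^{**}=f$ and $0<c,d<\infty$, then
$$\sup_{g(x)<c}f(x)\le d\iff\sup_{f^*(y)<1/d}g^*(y)\le 1/c .$$
This is the relation between the primal and dual problems of [13]. By itself it says little, since it also holds for $H_y=M\setminus\{y\}$, when $q^*=1/q$. Exactness is what ties a conjugacy to convexity.

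PROPOSITION 2.2. *The family $\mathcal H$ is exact if and only if the intersections of its subfamilies are precisely the closed convex sets containing $o$.*

PROOF: Let $\iota_A$ be $0$ on $A$ and $+\infty$ elsewhere. Then $\iota_A^{**}=\iota_B$, where $B$ is the intersection of all $H_y\supset A$. This proves necessity. Conversely, under the stated condition, (1) gives $q^{**}\in Q(M)$ for every $q$. We always have $q^{**}\le q$. If $q\in Q(M)$ and $0<c<q(x)$, choose $H_y\supset\{q\le c\}$ with $x\notin H_y$. Then $q^*(y)\le1/c$, so $q^{**}(x)\ge c$. ∎

DEFINITION 2.3: For a family $\mathcal H$ of closed sets and a ball $U$, let $N(\mathcal H,U,\delta)$ be the largest number of members whose pairwise symmetric differences meet $U$ in volume at least $\delta$. The family is **finite-dimensional** if for every $U$ there is a $k$ such that $N(\mathcal H,U,\delta)=O(\delta^{-k})$ as $\delta\to0$.

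There are two main kinds of example.

(A) Families of finite Vapnik–Chervonenkis dimension are finite-dimensional, by Dudley's packing bound [7]. They include all families definable in an o-minimal structure [6], such as those given by one formula in polynomials, exponentials and logarithms.

(B) Let $H_y=\{\phi(\cdot,y)\le1\}$, where $Y$ is a finite-dimensional manifold, $\phi$ is $C^1$, and $d_x\phi\ne0$ wherever $\phi=1$. For $y,y'$ in a compact coordinate cube, $U\cap(H_y\triangle H_{y'})$ has volume $O(|y-y'|)$. So each compact subset of $Y$ gives a finite-dimensional family, and $\mathcal H$ is a countable union of such families.

PROPOSITION 2.4. *If $n=2$ or the curvature is constant, there is an exact finite-dimensional family. With respect to it, every convex $q\in Q(M)$ has a subgradient wherever $q>0$.*

PROOF: In these cases each hypersurface $\exp_p(v^\perp)$ is totally geodesic and bounds two closed convex half-spaces. Take $M$ and all such half-spaces with $o$ in their interior. Each of the latter has the form
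$$\{x:\langle\exp^{-1}_{\gamma(a)}x,\dot\gamma(a)\rangle\le0\},$$
where $\gamma$ is a unit speed geodesic from $o$ and $a>0$. It contains $B(o,\rho)$ if $a>\rho$. So (B), applied to $(\dot\gamma(0),a)\in S^{n-1}\times[0,\rho]$, shows that the family is finite-dimensional.

Let $K\ni o$ be closed and convex and let $x\notin K$. Let $x'$ be the point of $K$ nearest to $x$, and $p$ the midpoint of $[x,x']$. For $k\in K\setminus\{x'\}$ the triangle $px'k$ has angle at least $\pi/2$ at $x'$, and so has an acute angle at $p$. The hypersurface through $p$ orthogonal to $[x,x']$ therefore separates $x$ strictly from $K$. This proves exactness.

Finally, let $q$ be convex with $q(x)>0$. The set $K=\{q\le q(x)\}$ has $o$ in its interior and $x$ on its boundary. Separate from $K$ a sequence of points tending to $x$, and pass to a limit of the parameters. This gives $H_y\supset K$ with $x\in\partial H_y$. By (1) and continuity, $q^*(y)q(x)=1$. ∎

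**3.** We now construct many convex functions, no two of which have a common convex support at a given point $x_0$. In this section $M$ may also be a sufficiently small open ball in any smooth Riemannian manifold. In both cases each $\exp_x$ is a diffeomorphism of its domain onto $M$, so the interior of a convex set is convex.

For $T\in T_{x_0}M$ let $R_Tw=R(w,T)T$ be the Jacobi operator. Call a covector $\omega$ at $x_0$

- *curved* if $\omega\circ R_T\ne0$ for some $T\in\ker\omega$;
- *twisted* if $\omega$ and $\omega\circ R_T$ are linearly independent for some $T\in\ker\omega$.

LEMMA 3.1. *If $R\neq0$ at $x_0$, the curved covectors form a dense open set. If the sectional curvatures at $x_0$ are not all equal, so do the twisted covectors.*

PROOF: If no covector is curved, all $R_T$ vanish. If none is twisted, every $R_T$ is scalar on $T^\perp$. Then two planes with a common line have the same curvature, and hence all planes do.

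For a fixed vector $V$, the vector $T=|\omega|^2V-\omega(V)\omega^\sharp\in\ker\omega$ is polynomial in $\omega$. Each of the two conditions therefore says that at least one of a family of polynomials in $\omega$ is nonzero. A nonempty set of this kind is open and dense. ∎

Call a convex function $G$ on $M$ *admissible* if $G(x_0)=0$, $G$ is $C^2$ near $x_0$ with positive definite Hessian, and $dG(x_0)$ is curved. We speak of the *twisted case* if $dG(x_0)$ is twisted.

Fix an admissible $G$, a corresponding unit vector $T\in\ker dG(x_0)$, and $\delta>0$. Take Fermi coordinates $(t,w)\in\mathbb R\times T^\perp$ along the geodesic with initial velocity $T$. In these coordinates the metric is Euclidean up to $O(|w|^2)$, and
$$g_{tt}=1-\langle R_Tw,w\rangle+O(|t||w|^2+|w|^3)$$
(see [11]). Thus all Christoffel symbols are $O(|w|)$, and the $w$-component of $\Gamma_{tt}$ is $R_Tw+O(|t||w|+|w|^2)$.

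Define linear functions of $w$ by $z=dG(x_0)w$ and $s=-dG(x_0)R_Tw$. For the Riemannian Hessian $\nabla^2$ we obtain
$$\nabla^2z(\partial_t,\partial_t)=s+O(|t||w|+|w|^2),\qquad\nabla^2z=O(|w|).\tag{2}$$
Complete $s$ to linear coordinates $w=(s,\xi)$ with $\xi\in\mathbb R^{n-2}$. In the twisted case take $\xi_1=z$. From now on $|w|^2=s^2+|\xi|^2$.

Multiplying $G,z,s,\xi$ by $\mu>0$ multiplies $\nabla^2G$ by $\mu$ and $|dw|^2$ by $\mu^2$. This changes only constants in our conclusions, so we may assume that $\nabla^2G-2|dw|^2$ is positive definite at $x_0$. Put
$$\Psi=z+\tfrac12|w|^2-\tfrac12t^2s+\tfrac1{12}t^4 .$$

LEMMA 3.2. *There are $\Lambda>0$ and a convex function $G_1$ on $M$ such that $|G_1-G|\le\delta/2$ and, near $x_0$,*
$$G_1=\Psi+\tfrac12|w|^2+\Lambda t^2(t^2+|w|^2).$$

PROOF: Let $\rho^2=t^2+|w|^2$, and let $V=(a,b)$ be a tangent vector. By (2), the Hessian of $\Psi+\frac12|w|^2$ has $tt$-entry $O(\rho^2)$, mixed entries $O(\rho)$ and $ww$-block $2I+O(\rho)$. For small $\rho$ its value on $V$ is therefore at least $|b|^2-C\rho^2a^2$.

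The coordinate Hessian of $t^2\rho^2$ on $V$ is
$$(12t^2+2|w|^2)a^2+8ta\,(w\cdot b)+2t^2|b|^2\ge\rho^2a^2-14t^2|b|^2,$$
and its Christoffel correction is $O(\rho^4)$. So for $\Lambda=2C$ the function $\Psi_1=\Psi+\frac12|w|^2+\Lambda t^2\rho^2$ has nonnegative Hessian near $x_0$.

The function $G-\Psi_1$ has a strict local minimum, equal to $0$, at $x_0$. Choose a small ball about $x_0$ and then a small $\delta'\in(0,\delta/2]$. Let $G_1=\max(G-\delta',\Psi_1)$ in the ball and $G_1=G-\delta'$ outside it. The two definitions agree near the boundary, so $G_1$ is convex. ∎

Let $r>0$ be small. Replace the coordinates $t,w$ by $t/r,\ w/r^2$, keeping the same letters. Put
$$\psi=r^{-4}\Psi,\qquad \sigma=s-\tfrac12t^2,\qquad J=\tfrac12|w|^2+\Lambda t^4,$$
$$\Omega=\{|t|\le\pi,\ |\sigma|\le1,\ |\xi|\le1\},\qquad\beta=2+\max_\Omega J,\qquad E=\{J\le\beta+2\}.$$
The compact sets $\Omega\subset E$ are fixed in the new coordinates. As subsets of $M$ they shrink to $x_0$ when $r\to0$. On $E$ we have $r^{-4}G_1=\psi+J+O(r^2)$, and the new Christoffel symbols are $O(r^2)$.

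By (2), the linear term of $\psi$ has Hessian $s\,dt^2+O(r)$. Adding the other terms gives
$$\nabla^2\psi=(ds-t\,dt)^2+|d\xi|^2+O(r).$$
The coordinate Hessian of $\sigma$ is $-dt^2$. Hence, for $0\le\kappa\le1$ and a $C^2$ function $p(t,\sigma)$ with first derivatives bounded by $1$,
$$\begin{aligned}\nabla^2(\psi+p-\kappa|\xi|^2)={}&(p_{tt}-p_\sigma)\,dt^2+2p_{t\sigma}\,dt\,d\sigma+(1+p_{\sigma\sigma})\,d\sigma^2\\&+(1-2\kappa)|d\xi|^2+O(r),\end{aligned}\tag{3}$$
uniformly in $p$ and $\kappa$. Here and below partial derivatives refer to the coordinates $(t,\sigma,\xi)$. Thus convexity near $\psi$ is governed by the heat operator.

Let $\mathcal T_m$ be the set of real-valued finite sums $f(t)=\sum_\nu c_\nu e^{i\nu t}$ with real frequencies $|\nu|\le9m$ and with $\|f\|:=\sum|c_\nu|\le m$. For $\sigma\ge-1$ put
$$P_f(t,\sigma)=\sum_\nu c_\nu e^{-\nu^2(\sigma+1)}e^{i\nu t}.$$
This function solves $P_{tt}=P_\sigma$, equals $f$ at $\sigma=-1$, and satisfies $|P_f|\le\|f\|$. We take
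$$\eta=c_1m^{-8},\qquad\theta=\eta/1000,\qquad r=c_2\eta,\qquad\varepsilon=r^4\eta/10 .$$
The constant $c_2>0$ is chosen so that the term $O(r)$ in (3) has norm at most $\theta/2$. The constant $c_1\in(0,1]$ is chosen in the next proof. Thus $\varepsilon$ is a constant multiple of $m^{-40}$. The integer $m$ is always assumed large, and no constant depends on it.

LEMMA 3.3. *For $f\in\mathcal T_m$ and $|\lambda|\le1$ there is a convex function $F_{f,\lambda}$ on $M$ which equals $G_1-\beta r^4$ outside $E$ and satisfies $|F_{f,\lambda}-G|\le\delta$. Near $\Omega$ it has positive definite Hessian and*
$$r^{-4}F_{f,\lambda}=\psi+\eta\big(P_f+\lambda s-\|f\|\sigma_+^3-\|f\||\xi|^2\big)+\theta t^2,\tag{4}$$
*where $\sigma_+=\max(\sigma,0)$.*

PROOF: We first extend $P_f$ to $\sigma<-1$; formula (4) refers to this extension. Let $\chi$ be smooth, with $\chi(u)=e^{-u}$ for $u\ge-1$ and $\chi(u)=0$ for $u\le-2$. Let $\chi_1$ be smooth and nonincreasing, with $\chi_1(u)=0$ for $u\ge0$ and $\chi_1'(u)=-1$ for $u\le-1$. With $C_0=\sup|\chi+\chi'|$, put
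$$P_f=\sum_\nu c_\nu\chi(\nu^2(\sigma+1))e^{i\nu t}+C_0\|f\|\,\chi_1(81m^2(\sigma+1)).$$
The sum solves the heat equation where $81m^2(\sigma+1)\ge-1$. Elsewhere its defect is at most $81m^2C_0\|f\|$, which the last term compensates. So $(P_f)_{tt}\ge(P_f)_\sigma$ everywhere. On $E$, the function $P_f$ and its first derivatives are $O(m^3)$, while $(P_f)_{t\sigma}=O(m^4)$ and $(P_f)_{\sigma\sigma}=O(m^5)$.

Apply (3) with $\kappa=\eta\|f\|$ and
$$p=\eta(P_f+\lambda s-\|f\|\sigma_+^3)+\theta t^2 .$$
Since $s=\sigma+t^2/2$ solves the heat equation, $p_{tt}-p_\sigma\ge2\theta$. Also
$$2p_{t\sigma}\,dt\,d\sigma\ge-4p_{t\sigma}^2\,dt^2-\tfrac14d\sigma^2,\qquad 4p_{t\sigma}^2\le C\eta^2m^8=Cc_1\eta .$$
Choose $c_1$ so that the last quantity is at most $\theta$. As $p_{\sigma\sigma}$ and $\kappa$ tend to $0$, the function $\varphi=\psi+p-\kappa|\xi|^2$ has positive definite Hessian on $E$. Moreover $|\varphi-\psi|\le1$ there.

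Let $F_{f,\lambda}=\max(G_1-\beta r^4,r^4\varphi)$ on $E$, and $F_{f,\lambda}=G_1-\beta r^4$ elsewhere. We have $J-\beta=2$ on $\partial E$ and $J-\beta\le-2$ on $\Omega$. So the first function is the larger near $\partial E$ and the second is the larger near $\Omega$. Finally $F_{f,\lambda}-G_1=O(r^4)$. ∎

The next lemma is a comparison principle for the least eigenvalue of the Hessian. For this view of convex envelopes in $\mathbb R^n$, see Oberman [12].

LEMMA 3.4. *Let $f,g\in\mathcal T_m$ and*
$$\Theta_{f,g}=r^4\big(\psi+\eta(P_f-P_g)+\theta(20-t^2)\big).$$

(i) *If $v$ is convex and $v\le\Theta_{f,g}$ on $\partial\Omega$, then $v(x_0)\le\Theta_{f,g}(x_0)$.*

(ii) *In the twisted case, every open convex set $O$ containing $\{x\in\partial\Omega:\Theta_{f,g}(x)\le\Theta_{f,g}(x_0)\}$ contains $x_0$.*

PROOF: Write $\Theta=r^{-4}\Theta_{f,g}$. By (3), $\nabla^2\Theta(\partial_t,\partial_t)\le-3\theta/2$ on $\Omega$. Through each interior point of $\Omega$ there is therefore a geodesic along which $v-\Theta_{f,g}$ is locally strictly convex. So this function attains its maximum over $\Omega$ on $\partial\Omega$, which proves (i).

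In the twisted case the linear term of $\psi$ is $r^{-2}\xi_1$. Hence $\partial_{\xi_1}\Theta=r^{-2}+O(1)$ and $\partial_t\Theta=O(1)$. At each point there is thus a vector $V=\partial_t+O(r^2)\partial_{\xi_1}$ with $d\Theta(V)=0$. By (3) it still satisfies $\nabla^2\Theta(V,V)<0$.

Suppose that $x_0\notin O$, and let $x$ minimise $\Theta$ on the compact set $\Omega\setminus O$. By hypothesis $x\notin\partial\Omega$. Along the geodesic through $x$ in direction $V$, the nearby points on both sides have smaller values of $\Theta$, so they lie in $O$. Convexity gives $x\in O$, a contradiction. ∎

LEMMA 3.5. *Let $h=\sum_{j=1}^mb_j\sin4jt$ with real $b_j$ and $\sum b_j^2=1$, and let $g=h^2\cos(t/2)$. Then $g\in\mathcal T_m$, $P_g=0$ for $|t|=\pi$ and $\sigma\ge-1$, and $P_g(x_0)>1/3$. Moreover, one can choose $\lambda=\lambda(h)$ with $|\lambda|\le10^{-4}$ so that $d(P_g+\lambda s)(x_0)$ does not depend on $h$.*

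PROOF: We have $\|g\|\le\|h\|^2\le m$. Write $h^2=\frac12+\sum_{l=1}^{2m}a_l\cos4lt$. Then $|a_l|\le1$ because $h^2\ge0$, and
$$g=\tfrac12\cos\tfrac t2+\tfrac12\sum_l a_l\big(\cos(4l-\tfrac12)t+\cos(4l+\tfrac12)t\big).$$
All these cosines vanish at $\pm\pi$. At $x_0$, where $t=\sigma=0$, the first term contributes $\frac12e^{-1/4}>0.38$ to $P_g$. The other terms contribute at most
$$\tfrac12\sum_{l\ge1}\ \sum_{\nu=4l\pm1/2}\nu^2e^{-\nu^2}<10^{-4}$$
in absolute value to each of $P_g$ and $\partial_\sigma P_g$. Finally, $\partial_tP_g=0$ and $ds=d\sigma$ at $x_0$. ∎

PROPOSITION 3.6. *Let $G$ be admissible, $U$ an open neighbourhood of $x_0$, and $\delta>0$. There is $c_0>0$ such that for all large $m$, with $\varepsilon=c_0m^{-40}$, there are admissible functions $F_1,\dots,F_{2^m}$ with $|F_i-G|\le\delta$ and with the following property for $i\ne j$.*

(i) *If $v$ is convex and $v\le\min(F_i,F_j)$ on $U$, then $v(x_0)<-\varepsilon$.*

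*In the twisted case the covectors $dF_i(x_0)$ are twisted, and also:*

(ii) *$x_0$ is interior to every convex set containing $U\cap\{\min(F_i,F_j)<-\varepsilon\}$.*

PROOF: Let $f_i$ run through the $2^m$ sums $\sum_{l=1}^m\pm\sin4lt$, and put $F_i=F_{f_i,0}$. Then $F_i(x_0)=0$, and $dF_i(x_0)-dG(x_0)=O(r^2)$ in the Riemannian norm. Being curved and being twisted are open conditions, so they pass to $dF_i(x_0)$. For large $m$ we have $\Omega\subset U$.

Suppose that $f_i$ and $f_j$ differ in $k\ge1$ signs. Put
$$f=\tfrac12(f_i+f_j),\qquad h=\frac{f_i-f_j}{2\sqrt k},\qquad g=h^2\cos(t/2).$$
Since $|h|\le\sqrt k$, we have $g\le\frac12|f_i-f_j|$. We claim that on $\partial\Omega$
$$\min(P_{f_i},P_{f_j})-m\sigma_+^3-m|\xi|^2\le P_f-P_g .$$
For $\sigma=-1$ this follows from the bound on $g$. For $|t|=\pi$ it holds because $P_g=0$. For $\sigma=1$ or $|\xi|=1$ it holds because $P_g\le m$.

As $t^2\le20-t^2$ on $\Omega$, formula (4) now gives $\min(F_i,F_j)\le\Theta_{f,g}$ on $\partial\Omega$. On the other hand, by Lemma 3.5,
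$$\Theta_{f,g}(x_0)\le r^4(-\eta/3+20\theta)<-\varepsilon .$$
Both assertions follow from Lemma 3.4. For (ii), apply it to the interior of the convex set. ∎

**4.** We return to duality on a Hadamard manifold.

THEOREM 4.1. *Let $n\ge3$ and suppose that the curvature of $M$ is not constant. Let $\mathcal H$ be a family of closed convex sets.*

(i) *If $\mathcal H$ is exact, there are a ball $B$ and $c>0$ such that*
$$N(\mathcal H,B,\delta)\ge\exp\big(c\,\delta^{-1/(40n)}\big)\quad\text{for all small }\delta>0 .$$
*In particular, $\mathcal H$ is not finite-dimensional and has infinite Vapnik–Chervonenkis dimension.*

(ii) *If $\mathcal H$ is a countable union of finite-dimensional families, then some convex $q\in Q(M)$ has no subgradient at some point where $q>0$.*

PROOF: By Schur's lemma, the open set of points at which the sectional curvatures are not all equal is nonempty. Choose $x_0\ne o$ in it. By Lemma 3.1 there is $o'$ near $o$ such that
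$$G=\operatorname{dist}(\cdot,o')^2-\operatorname{dist}(x_0,o')^2\tag{5}$$
has a twisted differential at $x_0$ and $G(o)<0$. Let $U=B(x_0,1)$ and $B=B(x_0,2)$.

Consider the functions $F_i$ that Proposition 3.6 gives for any admissible function with twisted differential. They have a common Lipschitz constant $L$ on $B$, independent of $m$. Say that a closed convex set $H$ *serves* $F_i$ if
$$\{F_i\le-\varepsilon/2\}\subset H\quad\text{and}\quad x_0\notin\operatorname{int}H .$$

Let $H_i$ serve $F_i$ and $H_j$ serve $F_j$, with $i\ne j$. By Proposition 3.6(ii) there is $x\in U\setminus H_i$ with $F_j(x)<-\varepsilon$. Put $\rho=\varepsilon/(4L)$, so that $B(x,2\rho)\subset H_j$. Moving from $x$ a distance $\rho$ away from $H_i$, we reach the centre of a ball of radius $\rho$ contained in $B\cap H_j\setminus H_i$. Therefore
$$\operatorname{vol}\big(B\cap(H_i\triangle H_j)\big)\ge c'm^{-40n}.\tag{6}$$

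(i) Use the function (5), with $|F_i-G|\le|G(o)|/2$. For large $m$ each set $\{F_i\le-\varepsilon/2\}$ contains $o$ and misses $x_0$. By Proposition 2.2, each $F_i$ is served by a member of $\mathcal H$. So (6) gives $N(\mathcal H,B,c'm^{-40n})\ge2^m$.

(ii) Let $\mathcal H=\bigcup_{k\ge1}\mathcal H_k$ with each $\mathcal H_k$ finite-dimensional. Start with $G^{(0)}=G$ and $\delta_0=|G(o)|/2$. At step $k$ apply Proposition 3.6 to $G^{(k-1)}$ with tolerance $\delta_{k-1}/2$. By (6), the number of functions $F_i$ served by members of $\mathcal H_k$ is at most polynomial in $m$. For large $m$ some $F_i$ is therefore not served. Call it $G^{(k)}$, let $\varepsilon_k$ be the corresponding $\varepsilon$, and put $\delta_k=\min(\delta_{k-1}/2,\varepsilon_k/4)$.

The functions $G^{(k)}$ converge uniformly to a convex function $F$ with $|F-G^{(k)}|\le\delta_k$. Thus $F(o)<0=F(x_0)$, and $\{F<0\}$ contains every set $\{G^{(k)}\le-\varepsilon_k/2\}$. Put $q=\max(F-F(o),0)$. If $y$ were a subgradient of $q$ at $x_0$, then $H_y\supset\{F<0\}$ by (1). So $H_y$ would serve every $G^{(k)}$, which is impossible. ∎

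Part (ii) applies to every coupling of type (B), with no compactness assumption on $Y$. For Fenchel duality, constant negative curvature and dimension two are no longer exceptions.

THEOREM 4.2. *Suppose that $M$ is not flat. Let $Y$ be a second countable finite-dimensional manifold, and let $\phi:M\times Y\to\mathbb R$ be locally Lipschitz and convex in its first argument. Then there are a convex function $F$ and a point $x_0$ such that no $y\in Y$ satisfies*
$$F(x)-F(x_0)\ge\phi(x,y)-\phi(x_0,y)\quad\text{for all }x\in M .$$

PROOF: Choose $x_0$ with $R\ne0$ and an admissible $G$ of the form (5). Put $U=B(x_0,1)$ and $\phi_y=\phi(\cdot,y)-\phi(x_0,y)$. For the functions of Proposition 3.6, say that $y$ serves $F_i$ if $\phi_y\le F_i+\varepsilon/4$ on $U$.

If $y$ serves $F_i$ and $y'$ serves $F_j$, with $i\ne j$, then $\sup_U|\phi_y-\phi_{y'}|>\varepsilon/2$. Otherwise $v=\phi_y-3\varepsilon/4$ would contradict Proposition 3.6(i). Since $\phi$ is locally Lipschitz, the points of a compact coordinate cube in $Y$ serve only polynomially many of the $2^m$ functions.

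Cover $Y$ by countably many such cubes and repeat the induction in the proof of Theorem 4.1(ii). The limit satisfies $F(x_0)=0$ and $F\le G^{(k)}+\varepsilon_k/4$ for all $k$. Hence no $y$ has $\phi_y\le F$. ∎

**5.** The same construction applies to convex hulls. We keep the notation of Section 3 and write $F_0=F_{0,0}$ and $\Theta_0=\Theta_{0,0}$. Then
$$F_0\le\Theta_0\ \text{ on }\Omega,\qquad F_0(x_0)=0,\qquad\Theta_0(x_0)=\varepsilon/5 .\tag{7}$$

LEMMA 5.1. *Given fewer than $m$ points of $\partial\Omega$, there is a function $F=F_{g,\lambda}$ such that $F\le F_0+\varepsilon/100$ at these points and $F(x_0)>3\varepsilon$. It can be chosen so that $dF(x_0)$ does not depend on the points.*

PROOF: There are $m$ coefficients $b_j$ in Lemma 3.5, so we can choose $h$ vanishing at the $t$-coordinates of all the given points. Take $g$ and $\lambda$ as in that lemma. At each given point either $P_g=0$, or $\sigma=1$, or $|\xi|=1$. Hence $P_g-\|g\|\sigma_+^3-\|g\||\xi|^2\le0$ there. Since $|s|<6$ on $\Omega$, formula (4) gives $F-F_0\le6\cdot10^{-4}r^4\eta<\varepsilon/100$ at these points. The other assertions follow from Lemma 3.5. ∎

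Let $\operatorname{conv}A$ be the smallest convex set containing $A$. The *Carathéodory number* of $M$ is the least $k\le\infty$ such that, for every $A$, each point of $\operatorname{conv}A$ lies in the convex hull of at most $k$ points of $A$.

THEOREM 5.2. *Let $M$ be a Hadamard manifold, or a sufficiently small ball in any smooth Riemannian manifold. Suppose that the sectional curvatures at $x_0\in M$ are not all equal. Then there is $c>0$ such that for every large $m$ some finite set $A$ satisfies $x_0\in\operatorname{conv}A$ and*
$$\operatorname{dist}(x_0,\operatorname{conv}A')\ge c\,m^{-40}\quad\text{for all }A'\subset A\text{ with }|A'|<m .$$

PROOF: Take $G$ of the form (5) with twisted differential. Let $L$ be a common Lipschitz constant of the functions $F_{g,\lambda}$ on a fixed neighbourhood of $x_0$. Let $W$ be the open $\varepsilon/L$-neighbourhood of
$$S=\{x\in\partial\Omega:\Theta_0(x)\le\varepsilon/5\}.$$
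Lemma 3.4(ii), applied to the interior of $\operatorname{conv}W$, gives $x_0\in\operatorname{conv}W$. The union of the convex hulls of the finite subsets of $W$ is convex, so $x_0\in\operatorname{conv}A$ for some finite $A\subset W$.

Let $A'\subset A$ have fewer than $m$ points. Move each of them by less than $\varepsilon/L$ to a point of $S$, and apply Lemma 5.1 to the new points. By (7), the resulting convex function $F$ is less than $2\varepsilon$ on $A'$, and hence on $\operatorname{conv}A'$. Since $F(x_0)>3\varepsilon$, the distance from $x_0$ to $\operatorname{conv}A'$ is at least $\varepsilon/L$. ∎

In $\mathbb R^n$, finitely many prescribed values and subgradients come from a convex function as soon as this is true at every two of the points. Criscitiello and Boumal [5] showed that the corresponding pairwise inequalities are not sufficient in hyperbolic space. In fact no condition on a bounded number of points can characterise interpolation.

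THEOREM 5.3. *Let $M$ be a Hadamard manifold that is not flat, and let $k\ge1$. There are a finite set $A\subset M$, numbers $a_x$ and covectors $\omega_x$ for $x\in A$, with the following properties.*

(i) *For any $k$ points of $A$, some convex function $v$ is differentiable at these points and satisfies $v(x)=a_x$ and $dv(x)=\omega_x$ there.*

(ii) *No convex function takes the values $a_x$ on all of $A$.*

PROOF: Choose $x_0$ and $G$ as in Theorem 4.2. Choose $\rho>0$ such that $G_1$ is smooth on $B(x_0,2\rho)$. Let $A_1$ be a finite $\rho/4$-net in the annulus $\{\rho/2\le\operatorname{dist}(\cdot,x_0)\le3\rho/2\}$.

A closed convex set containing $A_1$ contains the sphere of radius $\rho$ about $x_0$. Otherwise, moving a distance $\rho/2$ away from the set, we would reach a point of the annulus too far from $A_1$. The set therefore contains $B(x_0,\rho)$.

Take $m>k$ so large that $E\subset B(x_0,\rho/4)$. Consider the convex functions $v$ with $v=F_0$ on $A_1$ and $v(x_0)=\varepsilon$. They are uniformly bounded above on $B(x_0,\rho)$, and so also below, by convexity along diameters. Hence they are uniformly Lipschitz on $\Omega$. Choose a finite $A_2\subset\partial\Omega$ so dense that, for these functions, $v=F_0$ on $A_2$ implies $v\le F_0+\varepsilon/2$ on $\partial\Omega$.

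Let $A=A_1\cup A_2\cup\{x_0\}$. On $A_1\cup A_2$ prescribe the values and differentials of $F_0$. At $x_0$ prescribe the value $\varepsilon$ and the covector from Lemma 5.1. A convex function $v$ with all these values would satisfy $v(x_0)\le\varepsilon/5+\varepsilon/2<\varepsilon$, by (7) and Lemma 3.4(i). This proves (ii).

Given $k$ points of $A$, apply Lemma 5.1 to those lying in $A_2$. The convex function
$$v=\max\big(F_0,\ F-F(x_0)+\varepsilon\big)$$
agrees with the second function near $x_0$, and with $F_0$ near each of the other given points. This proves (i). ∎

COROLLARY 5.4. *For a Hadamard manifold of dimension at least three, the following are equivalent.*

(a) *The curvature is constant.*

(b) *There is an exact finite-dimensional family.*

(c) *Some countable union of finite-dimensional families of closed convex sets gives every convex $q\in Q(M)$ a subgradient wherever $q>0$.*

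(d) *The Carathéodory number is finite.*

PROOF: Suppose that (a) holds. Proposition 2.4 gives (b) and (c). Carathéodory's theorem in $\mathbb R^n$, or in the Klein model, gives (d). If (a) fails, then (b) and (c) fail by Theorem 4.1, and (d) fails by Schur's lemma and Theorem 5.2. ∎

We have not tried to optimise the exponent $40$.

Geometrically, the duality of [13] rests on common supporting hyperplanes. In constant curvature, two smooth convex bodies with a common boundary point and the same outer normal there lie in one supporting half-space, so a point and a normal determine the dual variable. At a twisted normal, formula (3) shows that the boundary of a convex body can be bent according to solutions of the heat equation. This produces exponentially many bodies, any two of which have the point of contact in the interior of their convex hull. Each of them needs its own dual variable.
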